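\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\title{Long lists do not rescue additive codes:\\
\Large Alphabet lower bounds near the generalized Singleton bound for growing list sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code of rate $R$ is within $\eps$ of the generalized Singleton bound if it is list-decodable with list size $L$ from an error fraction $\frac{L}{L+1}(1-R-\eps)$. Alrabiah, Guruswami, and Li proved that for $L\ge2$ this forces alphabet size $q\ge 2^{\alpha/\eps}$, with $\alpha$ exponentially small in $L$. They asked whether $\alpha$ can be made independent of $L$.

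For fixed $R\in(0,1)$, small $\eps$, any $L\ge2$, and length $n\ge\max\{L,1/\eps\}$, we prove two stronger bounds. For \emph{arbitrary} codes, one can take $\alpha=\Omega_R(\frac{\log L}{L})$, and $q\ge\exp(\Omega_R(\sqrt{\log(1/\eps)/\eps}))$ regardless of $L$. The earlier results give only $q\ge(1/\eps)^{\Omega_R(1)}$ uniformly in $L$. For \emph{linear and additive} codes, and more generally for group codes and for MDS codes, we answer the question affirmatively: $q\ge 2^{h(R)/(128\eps)}$, where $h$ is the binary entropy function.

\smallskip
For linear codes and MDS codes with $L$, $1/\eps$, and $\eps n$ all large, we obtain an exponent within a factor $2$ of the one achieved by random codes. For arbitrary codes, the question of a constant $\alpha$ remains open.
\end{abstract}

\section{Introduction}

A code $C\subseteq\Sigma^n$ is \emph{$(p,L)$-list-decodable} if no Hamming ball of radius $pn$ contains more than $L$ codewords. At rate $R$, the radius $p$ is asymptotically at most $\frac{L}{L+1}(1-R)$. This is the \emph{generalized Singleton bound} of Shangguan and Tamo~\cite{ST20}, whose case $L=1$ is the Singleton bound~\cite{Sin64}. We study how large the alphabet size $q=|\Sigma|$ must be for a code to come close to it. Call $C$ an \emph{$(R,\eps,L)$-code} if it has rate at least $R$ and is $(\frac{L}{L+1}(1-R-\eps),L)$-list-decodable.

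For $L=1$, algebraic-geometry (AG) codes achieve $q=O(1/\eps^2)$~\cite{TVZ82}. For each fixed $L\ge2$, Alrabiah, Guruswami, and Li~\cite{AGL24} showed that $q$ must be exponential in $1/\eps$. Their exponent decays exponentially with $L$, however. For example, it leaves open whether polynomial alphabets become possible again at $L=\Theta(\log(1/\eps))$. Our first result reduces the exponential loss to a factor $L/\log L$, with no assumption on the code.

\begin{theorem}[All codes]\label{thm:general}
For every $R\in(0,1)$ there are $c_R,\eps_R>0$ with the following property. Let $0<\eps\le\eps_R$, $L\ge2$, and $n\ge\max\{L,1/\eps\}$. Then every $(R,\eps,L)$-code of length $n$ satisfies
\[
\log q\ \ge\ c_R\cdot\frac{\log L}{L}\cdot\frac1\eps
\qquad\text{and}\qquad
\log q\ \ge\ c_R\sqrt{\frac{\log(1/\eps)}{\eps}}\ .
\]
\end{theorem}

Our second result removes the loss altogether for structured codes. A \emph{group code} is a subgroup of $\Sigma^n$, where $\Sigma$ is a finite group. Linear codes and additive codes are group codes. The class therefore contains random linear codes and randomly punctured Reed--Solomon codes~\cite{AGL23}, randomly punctured AG codes~\cite{BDGZ23}, and folded Reed--Solomon and multiplicity codes~\cite{CZ25}, all of which are known to approach the generalized Singleton bound. Below, $h$ is the binary entropy function.

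\begin{theorem}[No dependence on $L$]\label{thm:group}
For every $R\in(0,1)$ there is $\eps_R>0$ with the following property. Let $0<\eps\le\eps_R$, $L\ge2$, and $n\ge\max\{L,1/\eps\}$. If an $(R,\eps,L)$-code of length $n$ is a group code or a (possibly nonlinear) MDS code, then
\[
q\ \ge\ 2^{h(R)/(128\eps)} .
\]
\end{theorem}

For linear codes and MDS codes with long lists, the constant can be improved considerably. Define
\[
\kappa(R)=\frac1{1-R}\int_R^1 x\,h(R/x)\,dx .
\]
Then $h(R)/2<\kappa(R)<h(R)$ for every $R$. For instance, $\kappa(1/2)=1-\frac{1}{4\ln2}\approx0.639$.

\begin{theorem}[The constant for long lists]\label{thm:linear}
For every $R\in(0,1)$ and $\eta>0$ there is $N$ with the following property. Let $L\ge N$, $0<\eps\le1/N$, and $n\ge\max\{L,N/\eps\}$. If an $(R,\eps,L)$-code of length $n$ is linear over its alphabet $\mathbb F_q$ or is MDS, then $q\ge2^{(\kappa(R)-\eta)/\eps}$.
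\end{theorem}

\begin{remark}
Theorems~\ref{thm:general} and~\ref{thm:group} allow $\eps=1/n$, so they apply to codes that meet the generalized Singleton bound exactly. For large $n$ and any $2\le L\le n$, such a code has $q\ge2^{\Omega_R(n\log L/L)}$ and $q\ge2^{\Omega_R(\sqrt{n\log n})}$. If it is a group code or an MDS code, then $q\ge2^{h(R)n/128}$.
\end{remark}

The first exponential lower bound in this setting is due to Brakensiek, Dhar, and Gopi~\cite{BDG24}, for linear MDS codes with $L=2$ and $\eps=0$. The result closest to ours is its generalization.

\begin{theorem}[\cite{AGL24}]\label{thm:agl}
For each $L\ge2$ and $R\in(0,1)$ there is $\alpha_{L,R}>0$ such that $(R,\eps,L)$-codes of sufficiently large length $n\ge\Omega_{L,R}(1/\eps)$ have $q\ge2^{\alpha_{L,R}/\eps}$.
\end{theorem}

The constant $\alpha_{L,R}$ obtained in~\cite{AGL24} is exponentially small in $L$. That paper also notes the volume bound $\log q=\Omega_R(\min\{L,1/\eps\})$. Together, the two give $q\ge(1/\eps)^{\Omega_R(1)}$ uniformly in $L$, and \cite[Question~5.1]{AGL24} asks for $q\ge2^{\Omega_R(1/\eps)}$. Two partial answers are sketched there. The desired bound holds under the stronger hypothesis of average-radius list-decodability. For ordinary list-decoding, an additional assumption on the minimum distance gives $\alpha_{L,R}=\Omega_R(1/L)$ and $q\ge2^{\Omega_R(1/\sqrt\eps)}$.

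Theorem~\ref{thm:general} exceeds both of these conditional bounds and needs no distance assumption. Theorem~\ref{thm:group} answers the question, for ordinary list-decoding, for group codes and MDS codes. We do not answer it for arbitrary codes. Section~\ref{sec:comparison} compares the proofs.

Two recent papers treat neighboring problems. Chen, Cheraghchi, Si, and Zhang~\cite{CCSZ26} prove an analogue of Theorem~\ref{thm:agl} for list recovery of folded Reed--Solomon codes, with a constant that depends on $L$. Zhang and Shangguan~\cite{ZS26} determine the order of the average-radius list size near capacity over a fixed alphabet. The corresponding problem for ordinary list-decoding is open.

Our bounds should be measured against the classical random coding bound (see Elias~\cite{Eli91}), which takes the following form here. A proof is included in Appendix~\ref{app:random}.

\begin{proposition}\label{prop:random}
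Fix $L\ge1$, $R\in(0,1)$, and $0<\eps<1-R$, and let $p=\frac L{L+1}(1-R-\eps)$. If $q\ge1/R$ and $\eps\log q>\frac{L+1}{L}h(p)$, then $q$-ary $(R,\eps,L)$-codes exist for all sufficiently large lengths.
\end{proposition}

As $L\to\infty$ and $\eps\to0$, the threshold $\frac{L+1}Lh(p)$ tends to $h(R)$. So group structure saves at most an absolute constant factor in $\log q$ over unstructured random codes in this limit, and linearity saves less than a factor $2$.

\section{Preliminaries}\label{sec:prelims}

Logarithms are to base $2$ unless a base is shown, and $h(x)=-x\log x-(1-x)\log(1-x)$. The rate of $C\subseteq\Sigma^n$ is $\frac1n\log_q|C|$, where $q=|\Sigma|\ge2$. For $A\subseteq[n]$, we write $c|_A$ for the restriction of a word to $A$, and $C|_A=\{c|_A:c\in C\}$. A code of minimum distance $\delta$ is \emph{MDS} if $|C|=q^{n-\delta+1}$. On any set $A$ of at most $n-\delta+1$ coordinates, an MDS code takes each value in $\Sigma^A$ exactly $|C|/q^{|A|}$ times.

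\paragraph{Conventions.} The rate $R\in(0,1)$ is fixed. In Section~\ref{sec:proof} and Appendix~\ref{app:volume}, $C$ is an $(R,\eps,L)$-code of length $n$ with $L\ge2$, with $n\ge\max\{L,1/\eps\}$, and with $\eps$ sufficiently small in terms of $R$. A term $o(1)$ tends to $0$ as $\eps\to0$, \emph{uniformly in $L$, $n$, $q$, and $C$}. In particular, $\log L\le\log n=o(n)$. We write
\[
k=Rn,\qquad p=\tfrac{L}{L+1}(1-R-\eps),\qquad a=n-\lfloor pn\rfloor .
\]
Two words are within distance $pn$ exactly when they agree in at least $a$ coordinates, and
\begin{equation}\label{eq:a}
0\ \le\ a-\Bigl(k+\frac{n-k}{L+1}+\frac{L}{L+1}\eps n\Bigr)\ <\ 1 .
\end{equation}

\paragraph{Partial centers.} A \emph{partial center} is a word $y\in\Sigma^S$ with $S\subseteq[n]$, and its \emph{size} is $|S|$. The \emph{agreement set} of a codeword $c$ with $y$ is $\{i\in S:c_i=y_i\}$, and the \emph{agreement} is the size of this set. We say $y$ \emph{captures} $c$ if the agreement is at least $a$. Extending $y$ to more coordinates keeps captured codewords captured. Hence
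\begin{equation}\label{eq:cap}
\text{no partial center captures more than $L$ codewords.}
\end{equation}
A set $A\subseteq S$ is \emph{rich} for $y$ if more than $L$ codewords satisfy $c|_A=y|_A$.

\paragraph{Binomial estimates.} For $u\in[0,1]$ let
\[
\Psi(u)=x\,h(R/x),\qquad\text{where }x=R+u(1-R).
\]
The derivative of $x\,h(R/x)$ is $\log\frac{x}{x-R}$, so $\Psi$ is increasing and strictly concave. Since $\Psi(0)=0$ and $\Psi(1)=h(R)$, we have $u\,h(R)<\Psi(u)<h(R)$ on $(0,1)$. As $\kappa(R)=\int_0^1\Psi$, this gives the bounds on $\kappa(R)$ stated above. The estimate $\log\binom st=s\,h(t/s)-O(\log(s+1))$ shows that, for fixed $u\in(0,1]$ and $t=(R+o(1))n$,
\begin{equation}\label{eq:binom}
\begin{aligned}
\log\tbinom st&\ge(\Psi(u)-o(1))n &&\text{if } s\ge(R+u(1-R)-o(1))n,\\
\log\tbinom{t+w}{t}&=o(n)&&\text{if } 0\le w=o(n).
\end{aligned}
\end{equation}

\section{Technical overview}

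We first explain where the dependence on $L$ in Theorem~\ref{thm:agl} comes from. We then present our two main ideas in a special case. The proofs in Section~\ref{sec:proof} do not rely on this section.

\subsection{Comparison to \cite{AGL24}}\label{sec:comparison}

In our language, the argument of~\cite{AGL24}, which builds on~\cite{BDG24}, starts from a partial center $y=c_0|_S$ with $c_0\in C$ and $|S|=a$. For many sets $A\subseteq S$ of size about $k$, some other codeword agrees with $y$ on $A$. If $q$ is small, then $L$ of these codewords coincide on a new block $I$ of $O(\eps n)$ coordinates. Dividing the remaining coordinates among them contradicts~\eqref{eq:cap}. We borrow this pigeonhole step, and also the averaging argument that selects $c_0$. We add three ingredients.

\begin{enumerate}
\item \textbf{Counting without minimum distance.} Different sets $A$ may yield the same codeword. To control this, \cite{AGL24} passes to a subcode of relative distance $p+p^L/(2L)$, and the exponential loss comes from the term $p^L$. We use list-decodability directly: at most $L$ codewords have agreement noticeably above $k$ with $y$. Every rich set therefore yields a codeword that few other sets yield.

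\item \textbf{Splicing many codewords.} When $\eps\ll1/L$, a set of size $a$ has only $2^{\Theta_R(n\log L/L)}$ subsets of size about $k$. Enlarging $S$ while keeping $y=c_0|_S$ would waste agreements on $c_0$. We instead assemble $y$ from pieces of about $L/2$ codewords, each receiving just the $a$ agreements it needs. Then $|S|\approx(n+k)/2$, and $S$ has $2^{\Omega_R(n)}$ subsets of the right size.

\item \textbf{Finding rich sets for a spliced center.} The word $y|_A$ need no longer extend to a codeword, and this is where we use structure. In an MDS code it always extends. In a linear code it extends whenever the coordinates in $A$ are independent. In a group code we splice random codewords, and use that the successful choices form a subgroup of small index.
\end{enumerate}

In both warmups, $|C|=q^k$ for an integer $k$, the number $b=(n-k)/(L+1)$ is an integer at least $2$, and $q\ge2L$. The code meets the generalized Singleton bound exactly, so $\eps=0$ and $a=k+b$.

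\subsection{Warmup 1: Counting without minimum distance}

\begin{proposition}
In this setting, with $L\ge2$, every code satisfies $2(L-1)q^2\ge\binom{k+b}{k-1}$.
\end{proposition}

\begin{proof}
Fix $S$ of size $k+b$, so that $Lb$ coordinates lie outside $S$. For each $(k-1)$-set $A\subseteq S$, there are at most $Lq^{k-1}\le|C|/2$ codewords $c$ such that $A$ is not rich for $c|_S$. So for some $c_0\in C$, at least half of these sets are rich for $y=c_0|_S$.

At most $L$ codewords have agreement at least $k$ with $y$. Otherwise we could take $L$ of them other than $c_0$, copy $b$ new coordinates from each, and capture $L+1$ codewords. Thus every rich $(k-1)$-set is \emph{exactly} the agreement set of some codeword. These codewords are distinct from each other and from $c_0$.

If there are more than $(L-1)q^2$ of them, then $L$ of them coincide on two fixed coordinates outside $S$. Extend $y$ by these two common symbols, and by $b-1$ further symbols from each of the $L$ codewords. This uses $2+L(b-1)\le Lb$ coordinates and contradicts~\eqref{eq:cap}.
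\end{proof}

\subsection{Warmup 2: Splicing in an MDS code}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c||c|c|c|}
 & \makebox[2.4cm]{$K$} & \makebox[1.2cm]{$B_1$} & \makebox[1.2cm]{$B_2$} & $I$ & \makebox[1.2cm]{$B_3$} & \makebox[1.2cm]{$B_4$}\\\hline
$c_1$ & $\bullet$ & $\bullet$ & & & &\\\hline
$c_2$ & $\bullet$ & & $\bullet$ & & &\\\hline
$c_3$ & \multicolumn{3}{c||}{some $k-1$ coordinates} & $\bullet$ & $\bullet$ &\\\hline
$c_4$ & \multicolumn{3}{c||}{some $k-1$ coordinates} & $\bullet$ & & $\bullet$\\\hline
\end{tabular}
\caption{The configuration of Proposition~\ref{prop:warm2} for $L=3$. A bullet means that the codeword agrees with the center on the whole block. The spliced center is defined on $S=K\cup B_1\cup B_2$.}
\label{fig:splice}
\end{figure}

\begin{proposition}\label{prop:warm2}
In the same setting, suppose that $C$ is MDS and $L=2m-1$ with $m\ge2$. Then $(m-1)q^3\ge\binom{(n+k)/2}{k-1}\big/\binom{k+b}{k-1}$.
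\end{proposition}

Since $b\le(n-k)/4$, the right side is $2^{\Omega_R(n)}$, with a constant that does not depend on $L$.

\begin{proof}
Take distinct codewords $c_1,\dots,c_m$ that coincide on a set $K$ of size $k-1$, and disjoint blocks $B_1,\dots,B_m$ of size $b+1$ outside $K$. Let $y$ equal $c_j$ on $K\cup B_j$ for each $j$ (see Figure~\ref{fig:splice}). Then $y$ captures $c_1,\dots,c_m$, and its domain $S$ has size $k-1+m(b+1)\ge(n+k)/2$.

On each $(k-1)$-subset of $S$, exactly $q>L$ codewords agree with $y$, so one of them is uncaptured. An uncaptured codeword arises from at most $\binom{k+b}{k-1}$ subsets. If the proposition fails, then more than $(m-1)q^3$ uncaptured codewords have agreement at least $k-1$. So $m$ of them coincide on a fixed set $I$ of three coordinates outside $S$. Extend $y$ by these three symbols, and by $b-2$ further symbols from each of the $m$ codewords. This uses $3+m(b-2)\le m(b-1)+1=n-|S|$ coordinates and captures $2m=L+1$ codewords, contradicting~\eqref{eq:cap}.
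\end{proof}

\section{The full lower bounds}\label{sec:proof}

\subsection{Additional ingredients}

The role of $k-1$ in the warmups is now played by an integer $t$. Define
\[
t=\lfloor k-2\log_qL\rfloor,\qquad G=t+(L+1)(a-t)-n,\qquad r=\lceil G/L\rceil .
\]
If $L+1$ codewords share $t$ coordinates, then capturing them all with disjoint further blocks takes $n+G$ coordinates. So $G$ is the number of coordinates that we must save.

By~\eqref{eq:a}, $0\le G-L(k-t+\eps n)<L+1$. Also $G\le L(a-t)$, because $a\le n$. Therefore
\begin{equation}\label{eq:params}
|C|\ge L^2q^t,\qquad 0<G\le Lr,\qquad t+r\le a,\qquad r\le\eps n+2\log_qL+\tfrac72 .
\end{equation}
In particular, $t=(R-o(1))n$ and $r=o(n)$. Since $\eps n\ge1$, we also have
\begin{equation}\label{eq:rlogq}
r\log q\ \le\ \tfrac92\,\eps n\log q+2\log L .
\end{equation}

The first lemma states the pigeonhole step in a form that can be iterated.

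\begin{lemma}\label{lem:extend}
Let $y\in\Sigma^S$ capture every codeword in a (possibly empty) set $H$. Let $u,d\ge0$ and $g\ge1$ be integers with $u+d\le a$ and
\[
s:=|S|+g(a-u)-(g-1)d\ \le\ n .
\]
If more than $(g-1)q^d$ codewords outside $H$ have agreement at least $u$ with $y$, then some partial center of size $s$ captures at least $|H|+g$ codewords.
\end{lemma}

\begin{proof}
We have $s=|S|+d+g(a-u-d)$. So there are disjoint sets $I,B_1,\dots,B_g$ outside $S$ with $|I|=d$ and $|B_j|=a-u-d$. Among the given codewords, some $g$ distinct ones $c_1,\dots,c_g$ have the same restriction to $I$. Extend $y$ so that it equals $c_j$ on $I\cup B_j$ for each $j$. Each $c_j$ now has agreement at least $u+d+(a-u-d)=a$.
\end{proof}

The next lemma bounds the number of rich sets of a partial center that has captured codewords economically. It holds for all codes, and it replaces the minimum distance argument.

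\begin{lemma}\label{lem:rich}
Let $y\in\Sigma^S$ capture at least $m$ codewords, where $m\ge1$ and $\ell:=L+1-m\ge2$. Let $w\ge0$ be an integer with
\[
|S|+\ell(a-t-w)\le n\qquad\text{and}\qquad|S|+2w\le n .
\]
Then at most $L\,q^{\lceil\ell w/(\ell-1)\rceil}\binom{t+w}{t}\le L\,q^{2w}\binom{t+w}t$ of the $t$-subsets of $S$ are rich for $y$.
\end{lemma}

\begin{proof}
If $w>a-t$, then replacing $w$ by $a-t$ preserves the hypotheses and strengthens the conclusion. So assume $t+w\le a$. Let $H$ be a set of $m$ captured codewords.

Apply Lemma~\ref{lem:extend} with $(u,d,g)=(t+w,0,\ell)$. By~\eqref{eq:cap}, at most $\ell-1$ codewords outside $H$ have agreement at least $t+w$. So at most $m+\ell-1=L$ codewords do in total. Let $X$ be the set of codewords whose agreement lies in $[t,t+w)$, and note that $X\cap H=\emptyset$. Each rich $t$-set lies in the agreement sets of more than $L$ codewords, and hence in the agreement set of a member of $X$. So there are at most $|X|\binom{t+w}t$ rich $t$-sets.

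To bound $|X|$, let $d=\min\{\lceil\ell w/(\ell-1)\rceil,\,a-t\}\le2w$ and $s=|S|+\ell(a-t)-(\ell-1)d$. If $d$ equals the first term of the minimum, then $s\le|S|+\ell(a-t-w)\le n$. If $d=a-t$, then $s=|S|+d\le|S|+2w\le n$. So Lemma~\ref{lem:extend} applies with $(u,d,g)=(t,d,\ell)$, and~\eqref{eq:cap} gives $|X|\le(\ell-1)q^d$.
\end{proof}

Finally, we need the volume bound noted in~\cite[Remark~1.2]{AGL24}. Appendix~\ref{app:volume} gives a proof that is uniform over our range of parameters.

\begin{lemma}\label{lem:volume}
$\log q=\Omega_R(\min\{L,1/\eps\})$.
\end{lemma}

\subsection{Proof for all codes}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose first that $L\ge\eps^{-2/3}$. Lemma~\ref{lem:volume} gives $\log q=\Omega_R(\eps^{-2/3})$. This implies both claims, since $\frac{\log L}{L\eps}\le\frac{2}{\sqrt L\,\eps}\le2\eps^{-2/3}$ and $\sqrt{\log(1/\eps)/\eps}=O(\eps^{-2/3})$. Assume from now on that $L<\eps^{-2/3}$.

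Fix $S\subseteq[n]$ of size $a$. For each $t$-set $A\subseteq S$, there are at most $Lq^t\le|C|/2$ codewords $c$ such that $A$ is not rich for $c|_S$. By averaging, there is $c_0\in C$ such that at least $\frac12\binom at$ of the $t$-sets are rich for $y=c_0|_S$.

The partial center $y$ captures $c_0$. We apply Lemma~\ref{lem:rich} with $m=1$, $\ell=L$, and $w=r$. Its hypotheses hold because $a+L(a-t-r)=n+G-Lr\le n$ and $n-a\ge(\frac23(1-R)-o(1))n\ge2r$. We obtain
\begin{equation}\label{eq:main}
2L\,q^{\lceil Lr/(L-1)\rceil}\ \ge\ \frac{\binom at}{\binom{t+r}t}\ =\ \prod_{j=t+r+1}^{a}\frac j{j-t}\ \ge\ \Bigl(1+\frac t{a-t}\Bigr)^{a-t-r}.
\end{equation}

Since $L<\eps^{-2/3}\le n^{2/3}$, both $\eps n$ and $\log n$ are $o(n/L)$. Hence, by~\eqref{eq:a} and~\eqref{eq:params},
\[
r=o(n/L)\qquad\text{and}\qquad a-t=(1+o(1))\frac{(1-R)n}{L+1}.
\]
In particular, $t/(a-t)\ge RL$ for small $\eps$. Also $\log(1+RL)\ge R\log(1+L)\ge R\log L$ by concavity. Take logarithms in~\eqref{eq:main}, bound the exponent of $q$ by $2r$, and use~\eqref{eq:rlogq}. This gives
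\[
9\eps n\log q+O(\log L)\ \ge\ (1-o(1))\,R(1-R)\,\frac{n\log L}{L+1}.
\]
The term $O(\log L)$ is negligible because $n/L\ge n^{1/3}$. This proves the first claim.

For the second claim, if $L\le\eps^{-1/3}$, then the first claim gives $\log q=\Omega_R(\eps^{-2/3})$, which suffices. Otherwise $\log L\ge\frac13\log(1/\eps)$. Multiplying the first claim by the bound $\log q=\Omega_R(L)$ of Lemma~\ref{lem:volume} gives $(\log q)^2=\Omega_R(\log(1/\eps)/\eps)$.
\end{proof}

\begin{remark}
For fixed $L$, as $\eps\to0$ and $\eps n\to\infty$, the first inequality in~\eqref{eq:main} gives the explicit bound $\eps\log q\ge\frac{L-1}{L}\Psi\bigl(\frac1{L+1}\bigr)-o(1)$, by~\eqref{eq:binom} and~\eqref{eq:params}.
\end{remark}

\subsection{Proof for group codes and MDS codes}\label{sec:group}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
We lay out a spliced center, choose its codewords so that it has many rich sets, and then apply Lemma~\ref{lem:rich}.

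\medskip\noindent\emph{The blocks.} Let
\[
n'=n-t+r,\qquad b=a-t+r,\qquad m=\Bigl\lfloor\frac{n'}{2b}\Bigr\rfloor,\qquad\ell=L+1-m .
\]
We have $(L+1)b\ge(L+1)(a-t)+r=n'+G\ge n'$, so $m\le(L+1)/2$ and $\ell\ge2$. Moreover, $n'=(1-R+o(1))n$, and $b\le(\frac{1-R}3+o(1))n$ by~\eqref{eq:a}. So $n'/(2b)\ge1$. Hence $m\ge1$ and $n'/4\le mb\le n'/2$.

Choose disjoint sets $K,B_1,\dots,B_m\subseteq[n]$ with $|K|=t-r$ and $|B_j|=b$, and let $S$ be their union. Then
\begin{equation}\label{eq:S}
|S|\ge\Bigl(R+\frac{1-R}4-o(1)\Bigr)n\qquad\text{and}\qquad n-|S|\ge\frac{n'}2\ge6r .
\end{equation}
For codewords $c_1,\dots,c_m$ that coincide on $K$, let $\phi(c_1,\dots,c_m)\in\Sigma^S$ be the word that equals $c_j$ on $K\cup B_j$ for each $j$. It captures every $c_j$, because $|K|+b=a$.

\medskip\noindent\emph{The codewords.} We claim that there are \emph{distinct} codewords $c_1,\dots,c_m$, coinciding on $K$, such that at least $q^{-r}\binom{|S|}t$ of the $t$-subsets of $S$ are rich for $\phi(c_1,\dots,c_m)$.

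If $C$ is MDS, then on any $t$ coordinates each value is taken by $|C|/q^t\ge L^2>L$ codewords. So $m$ distinct codewords coinciding on $K$ exist, and every $t$-subset of $S$ is rich.

Now let $C$ be a group code, and fix a $t$-set $A\subseteq S$. We first bound the index of the subgroup $C|_A$ in $\Sigma^A$. At most $L$ codewords can coincide on a set of $t+r$ coordinates. Otherwise, apply Lemma~\ref{lem:extend} to their common restriction with $H=\emptyset$ and $(u,d,g)=(t+r,0,L+1)$. It gives a partial center of size $n+G-Lr\le n$ that captures $L+1$ codewords, contradicting~\eqref{eq:cap}. Thus at most $Lq^r$ codewords coincide on $A$, and
\begin{equation}\label{eq:index}
[\Sigma^A:C|_A]\ \le\ \frac{q^t\cdot Lq^r}{|C|}\ \le\ \frac{q^r}L .
\end{equation}

Let $W$ be the subgroup of codewords that equal the identity on $K$. Then $|W|\ge|C|/q^{t-r}\ge L^2q^r$. Choose $(c_1,\dots,c_m)\in W^m$ uniformly at random, and let $y=\phi(c_1,\dots,c_m)$. The map $(c_1,\dots,c_m)\mapsto y|_A$ is a homomorphism $W^m\to\Sigma^A$. Taking the preimage of a subgroup under a homomorphism does not increase the index. So~\eqref{eq:index} gives
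\[
\Pr\bigl[y|_A\in C|_A\bigr]\ \ge\ Lq^{-r}.
\]
When $y|_A\in C|_A$, the codewords that agree with $y$ on $A$ form a coset of size $|C|/\bigl|C|_A\bigr|\ge L^2>L$, so $A$ is rich. On the other hand, two of the $c_j$ are equal with probability at most $\binom m2/|W|\le q^{-r}$. Therefore
\[
\Pr[c_1,\dots,c_m\text{ are distinct and }A\text{ is rich for }y]\ \ge\ (L-1)q^{-r}\ \ge\ q^{-r}.
\]
Summing over $A$ and averaging over the tuple proves the claim.

\medskip\noindent\emph{The count.} Apply Lemma~\ref{lem:rich} to the partial center from the claim, with $w=3r$. Its second hypothesis holds by~\eqref{eq:S}. For the first, $G\le Lr$ and $m\le(L+1)/2$ give
\[
|S|+\ell(a-t)\ =\ n+G+(m-1)r\ \le\ n+(L+m-1)r\ \le\ n+3\ell r .
\]
We conclude that
\[
q^{-r}\binom{|S|}t\ \le\ L\,q^{6r}\binom{t+3r}t .
\]
By~\eqref{eq:binom} and~\eqref{eq:S}, this gives $7r\log q\ge(\Psi(1/4)-o(1))n\ge(h(R)/4-o(1))n$. By~\eqref{eq:rlogq}, we get $\eps\log q\ge h(R)/126-o(1)$. This is at least $h(R)/128$ once $\eps$ is small in terms of $R$.
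\end{proof}

\subsection{Proof of the improved constant}

In the last proof, the first $m$ codewords save no coordinates. We now capture the codewords in many rounds, and save coordinates in each round after the first. This needs a count that is valid for \emph{every} partial center. It rests on the fact that linear codes near the generalized Singleton bound are nearly MDS (compare~\cite{GST22,Rot22}).

\begin{lemma}\label{lem:every}
Let $C$ be linear over its alphabet $\mathbb F_q$, or MDS. For every $y\in\Sigma^S$ with $|S|\ge a$, at least $\binom{|S|}t\big/\binom at^2$ uncaptured codewords have agreement at least $t$ with $y$.
\end{lemma}

\begin{proof}
We first show that every $a$-set $T\subseteq S$ contains a rich $t$-set. For MDS codes, every $t$-set is rich. For linear codes, \eqref{eq:cap} shows that at most $L$ codewords vanish on $T$. So $C|_T$ has at least $|C|/L\ge q^t$ elements, and hence has dimension at least $t$. Thus $C|_A=\mathbb F_q^A$ for some $t$-set $A\subseteq T$. Each value on $A$ is taken by $|C|/q^t>L$ codewords, so $A$ is rich.

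It follows that there are at least $\binom{|S|}a\big/\binom{|S|-t}{a-t}=\binom{|S|}t\big/\binom at$ rich $t$-sets. By~\eqref{eq:cap}, each of them lies in the agreement set of an uncaptured codeword. Such an agreement set contains at most $\binom at$ sets of size $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We may assume $\eta<\kappa(R)$. Fix an integer $M\ge2$ such that the Riemann sum $\kappa_M=\frac1M\sum_{i=1}^{M-1}\Psi(i/M)$ exceeds $\kappa(R)-\eta$. In this proof, $o(1)$ refers to $N\to\infty$ with $R$, $\eta$, and $M$ fixed.

Suppose that $\eps\log q<\kappa(R)-\eta$. Then $\log q\le1/\eps=o(n)$. Also $a-t=o(n)$, by~\eqref{eq:a} and $L\ge N$. Let $g=\lfloor(L+1)/M\rfloor$, and for $1\le i\le M-1$ define
\[
\lambda_i=\frac{\Psi(i/M)}{M\kappa_M},\qquad
d_i=\Bigl\lceil\frac{\lambda_iG}{g-1}\Bigr\rceil,\qquad
s_i=\Bigl\lfloor t+\frac iM(n-t)\Bigr\rfloor .
\]
The weights $\lambda_i$ are increasing and sum to $1$. Round $i$ will capture $g$ codewords and save at least $\lambda_iG$ coordinates. For large $N$ we have $s_i\ge a$ and $s_i+a-t\le n$.

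\medskip\noindent\emph{Each round has enough codewords.} By~\eqref{eq:params}, $G\log q\le Lr\log q\le L(\kappa(R)-\eta+o(1))n$. Since $L/(g-1)=M+o(1)$, we get
\[
\log\bigl(Lq^{d_i}\bigr)\ \le\ \Bigl(\frac{\kappa(R)-\eta}{\kappa_M}\,\Psi(i/M)+o(1)\Bigr)n .
\]
The fraction on the right is a constant less than $1$. On the other hand, \eqref{eq:binom} shows that the count in Lemma~\ref{lem:every} is at least $2^{(\Psi(i/M)-o(1))n}$ when $|S|\ge s_i$. So for large $N$, the following holds for each $1\le i\le M-1$.
\begin{itemize}
\item[$(*)$] For every partial center of size at least $s_i$, more than $Lq^{d_i}$ uncaptured codewords have agreement at least $t$.
\end{itemize}
This implies $d_i<a-t$. Otherwise, apply Lemma~\ref{lem:extend} to any partial center of size $s_i$, with $H=\emptyset$ and parameters $(t,a-t,L+1)$. It captures $L+1$ codewords using $s_i+a-t\le n$ coordinates, contradicting~\eqref{eq:cap}.

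\medskip\noindent\emph{The rounds fit into $n$ coordinates.} For $1\le i\le M$, let
\[
m_i=L+1-(M-i)g,\qquad n_i=t+m_i(a-t)-G\sum_{j<i}\lambda_j .
\]
The definition of $G$ gives $n_M=n$. For $i<M$ we have
\begin{equation}\label{eq:step}
n_{i+1}-n_i\ =\ g(a-t)-\lambda_iG\ \ge\ g(a-t)-(g-1)d_i\ \ge\ 0,
\end{equation}
so every $n_i$ is at most $n$. Moreover, $m_i\ge\frac iM(L+1)$, and $\sum_{j<i}\lambda_j\le\frac{i-1}{M-1}\le\frac iM$ because the weights increase. Hence
\[
n_i\ \ge\ t+\frac iM\bigl((L+1)(a-t)-G\bigr)\ =\ t+\frac iM(n-t),
\]
and so $\lfloor n_i\rfloor\ge s_i$ for $i<M$.

\medskip\noindent\emph{The induction.} We show that for each $1\le i\le M$, some partial center of size at most $n_i$ captures at least $m_i$ codewords. By~\eqref{eq:params}, some $L^2\ge m_1$ codewords coincide on the first $t$ coordinates. Applying Lemma~\ref{lem:extend} to their common restriction, with $H=\emptyset$ and parameters $(t,0,m_1)$, gives the case $i=1$.

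Given such a partial center for some $i<M$, extend it arbitrarily to size exactly $\lfloor n_i\rfloor\ge s_i$. Let $H$ consist of $m_i$ captured codewords. By~\eqref{eq:step},
\[
\lfloor n_i\rfloor+g(a-t)-(g-1)d_i\ \le\ n_{i+1}\ \le\ n .
\]
Together with $(*)$, this lets us apply Lemma~\ref{lem:extend} with parameters $(t,d_i,g)$. We obtain a partial center of size at most $n_{i+1}$ that captures at least $m_i+g=m_{i+1}$ codewords.

For $i=M$ we have captured $L+1$ codewords, contradicting~\eqref{eq:cap}.
\end{proof}

\section{Concluding remarks}

For arbitrary codes, our exponent is still a factor $O_R(L/\log L)$ below the one requested in~\cite[Question~5.1]{AGL24}. The proof in Section~\ref{sec:group} uses the structure of the code only to show that some spliced center has many rich sets. So a positive answer to the following question would settle the general case.

\begin{question}
Let $C$ be an arbitrary $(R,\eps,L)$-code with $\eps\log q$ at most a small constant depending on $R$, and let $\phi$ be as in Section~\ref{sec:group}. Must there be distinct codewords $c_1,\dots,c_m$, coinciding on $K$, such that $\phi(c_1,\dots,c_m)$ has $2^{\Omega_R(n)}$ rich $t$-sets?
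\end{question}

A second problem is the gap between $\kappa(R)$ and $h(R)$. In the proof of Theorem~\ref{thm:linear}, a codeword captured a fraction $u$ of the way through the process is chosen using about $2^{\Psi(u)n}$ agreement sets, rather than all $2^{h(R)n}$ of them. We do not know whether linear codes can exploit this difference.

\appendix

\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:random}}\label{app:random}

\begin{proof}
Here $q$, $L$, $R$, and $\eps$ are fixed, and $n\to\infty$. Since $p\le1-R\le1-1/q$, the standard volume estimate shows that a ball of radius $pn$ has $V\le q^{pn}2^{h(p)n}$ elements. Sample $Z=2\lceil q^{Rn}\rceil\le4q^{Rn}$ words independently and uniformly. The expected number of sets of $L+1$ samples that lie in a common ball is at most
\[
q^nZ^{L+1}(V/q^n)^{L+1}\ \le\ Z\cdot4^L\cdot2^{((L+1)h(p)-L\eps\log q)n}\ =\ o(Z).
\]
The expected number of pairs of equal samples is at most $Z^2q^{-n}=o(Z)$. So for some outcome, there are at most $Z/2$ such sets and pairs in total. Deleting one sample from each leaves a $(p,L)$-list-decodable code with at least $q^{Rn}$ codewords.
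\end{proof}

\subsection{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

\begin{proof}
Let $j=\min\{a,n-a\}$, which is $\Omega_R(n)$ by~\eqref{eq:a}. Partition $a+j$ of the coordinates into $j$ pairs and $a-j$ singletons. A uniformly random word in $\Sigma^n$ agrees with a given codeword somewhere in each of these $a$ parts with probability
\[
q^{-(a-j)}\Bigl(\frac2q-\frac1{q^2}\Bigr)^j\ \ge\ q^{-a}\Bigl(\frac32\Bigr)^j .
\]
In that case it captures the codeword. So~\eqref{eq:cap} gives $q^{k-a}(3/2)^j\le L$, that is,
\[
(a-k)\log q\ \ge\ j\log\tfrac32-\log L\ =\ \Omega_R(n).
\]
By~\eqref{eq:a} and $\eps n\ge1$, we have $a-k\le(1/L+2\eps)n$, and the lemma follows.
\end{proof}

\end{document}
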